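# Rigidity of Dense CuTe Layouts and Their Categories

Claude

*Autonomous unpublished manuscript*

**Abstract.** Carlisle, Shah, Stern and VanKoughnett model tractable CuTe layouts by a category **Tuple**, and compose them by finding mutual refinements of shapes. We ask whether any other way of composing layouts is possible. For an inner layout whose image is an interval and an injective outer layout, we give an exact divisibility test for the composite function to be a layout *of any shape*. When the inner layout is tractable and surjective, the test says that a mutual refinement exists. We deduce that every category of layout functions closed under generalized inverses, complements and logical division has a faithful functor to **Tuple** that preserves layout functions. Longer composites behave differently. We exhibit an identity among compact layouts of size $p^8q^8$ that holds for all $p,q\ge 2$ but cannot be derived by fusing and splitting adjacent layouts.

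# 1 Introduction

A CuTe layout turns an index into an address by splitting the index into digits and taking a weighted sum. A composite of two such maps need not have this form. Consider the transposition $A=(3,2):(2,1)$ and its powers.

| $x$ | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| $\Phi_A(x)$ | 0 | 2 | 4 | 1 | 3 | 5 |
| $\Phi_A^2(x)$ | 0 | 4 | 3 | 2 | 1 | 5 |
| $\Phi_A^3(x)$ | 0 | 3 | 1 | 4 | 2 | 5 |

The layout $A$ writes digits of shape $(2,3)$ and reads digits of shape $(3,2)$. These shapes have no **mutual refinement**, so the algorithm of Carlisle, Shah, Stern and VanKoughnett [1] does not compose $A$ with itself. Indeed, $\Phi_A^2$ is not a layout function. Yet $\Phi_A^3$ is the layout function of $(2,3):(3,1)$.

Such coincidences also occur with two factors. The tractable layouts
$$A=(3,3,2):(3,1,9),\qquad B=(2,9):(1,0)$$
have no mutual refinement. However, $A$ preserves parity and $B$ computes it, so $\Phi_B\circ\Phi_A=\Phi_B$.

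These examples raise three questions about the framework of [1]. When is the lack of a mutual refinement a real obstruction? Could coincidences be assembled into a different category of layouts? Does the diagram calculus at least account for the identities that hold at every size?

## 1.1 Summary of main results

Following [3], we call a layout **dense** if its image is an interval $[0,M)$. Compact layouts are dense, as are their broadcasts and unit-stride sliding windows. The **breakpoints** of a layout are the proper prefix products, other than 1, of its coalesced shape. For a mode $s:d$ and a positive integer $b$, put
$$\lambda_b(s:d)=\begin{cases}0& \text{if } b\mid d,\\ b-d& \text{if } d\mid b\mid sd,\\ (s-1)d&\text{otherwise.}\end{cases}$$

**Theorem 1** (see 3.3.1 and 3.3.2). *Suppose $A$ is dense, $B$ is injective, and $\mathrm{cosize}(A)\le\mathrm{size}(B)$. The following are equivalent.*

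1. *$\Phi_B\circ\Phi_A$ is the layout function of some layout, of any shape.*
2. *The composite $B\circ\mathrm{coal}(A)$ exists in the sense of [1].*
3. *For every breakpoint $b$ of $B$, the sum of $\lambda_b$ over the modes of $\mathrm{coal}(A)$ is less than $b$.*

*If in addition $A$ is tractable and $\mathrm{cosize}(A)=\mathrm{size}(B)$, these conditions hold exactly when the codomain of the standard representation of $\mathrm{coal}(A)$ and the shape of $\mathrm{coal}(B)$ have a mutual refinement.*

In [1, §3.2.1], the study of other categories of tractable layouts is left for future work. We define a **layout algebra** to be a category of layout functions closed under generalized inverses, complements and logical division (Definition 4.1.1). Its objects have sizes but no prescribed shapes, and its morphisms may have gaps and broadcasts.

**Theorem 2** (see 4.3.1). *Suppose $\mathbf C$ is a layout algebra, or a groupoid of layout functions. Then each object $X$ can be given a shape $S_X$ so that every morphism $X\to Y$ is the realization of a unique tuple morphism $S_X\to S_Y$. This defines a faithful functor $\mathbf C\to\mathbf{Tuple}$.*

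Thus these operations force the structure of **Tuple**. The third question has a negative answer.

**Theorem 3** (see 5.2.2). *There is an explicit sequence of compact layouts of size $p^8q^8$, whose shapes and strides are monomials in $p$ and $q$, that composes to the identity for all integers $p,q\ge2$. When $p,q$ are distinct primes, it cannot be reduced to the empty sequence by fusing and splitting adjacent layouts. In particular, it has no such reduction with $p,q$ symbolic.*

## 1.2 Organization

Chapter 2 describes layouts by chains of divisors. Chapter 3 proves Theorem 1, and Chapter 4 deduces Theorem 2. Chapter 5 gives an algorithm and examples, and proves Theorem 3.

## 1.3 Related work

- **Layout algebra.** CuTe and its operations are due to Cecka [2]. Shah [4] and the authors of [1] give sufficient conditions for composition. Their composites must refine the shape of $A$. Under that requirement, and for compact $A$, the necessity of a mutual refinement follows easily from the uniqueness of coalescing. The main work in Theorem 1 is to remove that requirement, and Theorem 2 depends on its removal.
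- **Exact recognition.** An and Zhou [3] decide whether a composite of any length is a layout by scanning all of its values. Theorem 1 covers only pairs, but its test uses only shapes and strides. The floor expansion in Lemma 2.1.2 appears in [3]. Integer set relations [5] give a general representation of composites.
- **Digit permutations.** Compact layouts are the generalized shuffles of Davio [7] and Ronse [8]. D'Angeli and Donno [9] study groups that they generate. The structure of a compact layout is a special case of de Bruijn's theorem on number systems [6].
- **Diagram calculi.** The calculus of [10] decides structural equalities by comparing finite index maps. Theorem 3 concerns derivations from local rules. Its invariant uses the factorization idea behind rank-two graphs [11], together with standard commutator arguments.

## 1.4 Notation

We write $[0,N)=\{0,\dots,N-1\}$. Strides are non-negative integers, and the first mode varies fastest. Two positive integers are **comparable** if one divides the other. Products of maps are read from right to left, and $[u,v]=uvu^{-1}v^{-1}$.

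# 2 Layouts and their breakpoints

This chapter restates the notions we need from [1] in terms of layout functions.

## 2.1 Basic definitions

**Definition 2.1.1.** A **chain** for $N$ is a set $D=\{1=a_0<\dots<a_m=N\}$ of pairwise comparable integers. Its **cells** are the pairs $(a_{i-1},a_i)$, and its **shape** is $(s_1,\dots,s_m)$ with $s_i=a_i/a_{i-1}$. The **digits** of $x\in[0,N)$ are $x_i=\lfloor x/a_{i-1}\rfloor\bmod s_i$.

A function $f:[0,N)\to\mathbb N$ is **$D$-linear** if $f(x)=\sum x_id_i$, where $d_i=f(a_{i-1})$. The pairs $s_i:d_i$ are its **modes**. A **layout function** is a function that is $D$-linear for some chain $D$.

A **tuple morphism** $D\to E$ sends some cells of $D$ injectively to cells of $E$ with the same ratio. Its realization copies the corresponding digits and sets the other digits of the output to zero. Since no ratio is 1, the realization determines the morphism, and we identify the two.

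If $E$ is enlarged, we can subdivide each cell of $D$ in the same way as its image. The same function is then a tuple morphism between the enlarged chains. This is the **pullback** of [1, §3.2.5].

We use the following description of compact layouts [1, §2.1.5]: *a $D$-linear bijection of $[0,N)$ is a tuple isomorphism from $D$ to a unique chain for $N$.*

**Lemma 2.1.2.** *A layout function $f$ on $[0,N)$ has a unique expansion $f(x)=\sum_{1\le a<N}c_a\lfloor x/a\rfloor$. Put*
$$\mathrm{Br}(f)=\{a>1: c_a\neq0\}.$$
*Then $f$ is $D$-linear if and only if $\mathrm{Br}(f)\subseteq D$. In that case $c_{a_i}=d_{i+1}-s_id_i$ for $0<i<m$.*

*Proof.* If $f$ is $D$-linear, substituting $x_i=\lfloor x/a_{i-1}\rfloor-s_i\lfloor x/a_i\rfloor$ gives an expansion supported on $D$ with the stated coefficients. Any expansion satisfies
$$f(x)-f(x-1)=\sum_{a\mid x}c_a\qquad(0<x<N),\tag{1}$$
which determines the coefficients recursively. Conversely, $\lfloor x/a\rfloor$ is $D$-linear for each $a\in D$. ∎

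The coalesced layout $\mathrm{coal}(f)$ is the layout with chain $\mathrm{Br}(f)\cup\{1,N\}$.

## 2.2 Complements

**Definition 2.2.1.** A layout function $f$ is **$N$-complementable** if the pairs $(d,sd)$, for the modes $s:d$ of $\mathrm{coal}(f)$ with $d\ne0$, are distinct cells of some chain for $N$. Its **complement** $f^c$ is the layout function with one mode $(b'/b):b$ for each remaining cell $(b,b')$, in increasing order.

This is the complement of [1, §2.1.6], taken after discarding zero strides. The functions $f^c$ and $f^{cc}$ are injective, and $f^{cc}$ has the same image as $f$.

If $\iota:[0,M)\to[0,N)$ is injective and $N$-complementable, we define
$$\theta_\iota(x+My)=\iota(x)+\iota^c(y),\qquad \iota^\dagger=\theta_\iota^{-1}\bmod M,$$
where $x<M$ and $y<N/M$. The function $\theta_\iota$ is compact, and $g\circ\theta_\iota$ is the logical division of $g$ by $\iota$. The function $\iota^\dagger$ is the tuple morphism obtained by reversing the arrows of $\iota$.

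Now let $f$ be a tractable layout function onto $[0,N)$. Its modes of nonzero stride form a compact layout, and this remains true after coalescing. Hence $N$ and the nonzero strides of $\mathrm{coal}(f)$ form a chain, which we call $\mathrm{Cod}(f)$. Its shape is the codomain of the standard representation of $\mathrm{coal}(f)$.

**Lemma 2.2.2.** *For $\iota$ as above, $\mathrm{Cod}(\iota^\dagger)=\mathrm{Br}(\iota)\cup\{1,M\}$.*

*Proof.* Let $\mathrm{coal}(\iota)$ have chain $\{a_i\}$ and modes $s_i:d_i$. The modes of $\iota^\dagger$ with nonzero stride are $s_i:a_{i-1}$, located in the cells $(d_i,s_id_i)$. Such a mode merges with its successor only if the successor has stride $a_i$. That would require $d_{i+1}=s_id_i$, which is excluded. ∎

# 3 Composition

Throughout this chapter, $f$ is a layout function on $[0,n)$ with image $[0,M)$, and $g$ is an injective layout function on $[0,N)$ with $M\le N$. We put $h=g\circ f$.

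Let $\mathrm{coal}(g)$ have chain $\{b_0<\dots<b_r\}$ and modes $t_j:e_j$. Injectivity gives $e_j>0$ for all $j$. Since the layout is coalesced, $e_{j+1}\ne t_je_j$ for $j<r$.

## 3.1 Finding a common shape

We first show that if $h$ is a layout function, then $f$ and $h$ share a shape. The idea is to use density to find an addition near the origin that produces exactly one carry. A single carry cannot cancel.

**Lemma 3.1.1.** *Suppose $h$ is a layout function. Let $a<n$ be a divisor of $n$ comparable with every element of $\mathrm{Br}(f)\cup\mathrm{Br}(h)$. Let $as$ and $av$ be the least elements greater than $a$ in $\mathrm{Br}(f)\cup\{n\}$ and $\mathrm{Br}(h)\cup\{n\}$, respectively. Then $\gcd(s,v)>1$.*

*Proof.* Suppose $\gcd(s,v)=1$. Since $s,v\ge2$ and $sv\mid n/a$, both $as$ and $av$ are less than $n$, so they are breakpoints.

Put $F(k)=f(ka)$, $H(k)=h(ka)$, $d=F(1)$ and $e=H(1)=g(d)$. By Lemma 2.1.2, for $0<k<n/a$ we have
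$$\begin{aligned}F(k)-F(k-1)&=d\quad\text{if } s\nmid k, &\qquad F(s)&\ne sd,\\ H(k)-H(k-1)&=e\quad\text{if } v\nmid k, & H(v)&\ne ve.\end{aligned}\tag{2}$$

If $d=0$, then $e=0$, and the first nonzero values of $F$ and $H$ occur at $s$ and $v$. But $F$ and $H$ have the same zeros, because $g$ is injective. This gives $s=v$, a contradiction. So $d,e>0$. Put $m=\min(s,v)$.

*Step 1. If $0\le y<d$ and $g(y)<e$, then for $0\le k<m$,*
$$y+kd<N\quad\text{and}\quad g(y+kd)=g(y)+ke.\tag{3}$$

By density, $y=f(x)$ for some $x$. Strides are non-negative and $f(x)<d$, so the digit of $x$ in the cell $(a,as)$ is zero. Since $h(x)<e$, its digit in the cell $(a,av)$ is also zero. Hence $f(x+ka)=y+kd$ and $h(x+ka)=g(y)+ke$, which proves (3).

*Step 2. There are $j$ and $\alpha$ with $d=\alpha b_{j-1}$ and $t_j=m\alpha$.*

Let $\delta_1,\dots,\delta_r$ be the digits of $d$ for the chain of $\mathrm{coal}(g)$. Suppose first that $m\delta_i<t_i$ for every $i$. Then $md<N$ and $g(md)=me$.

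- If $m=v$, then $H(v)=g(vd)=ve$.
- If $m=s$, then $g(F(s))=H(s)=se=g(sd)$, so $F(s)=sd$.

Both conclusions contradict (2).

Therefore the largest $k$ such that $k\delta_i<t_i$ for all $i$ satisfies $1\le k<m$. Let $j$ be the largest index with $(k+1)\delta_j\ge t_j$, and put
$$\alpha=t_j-k\delta_j,\qquad y=\alpha b_{j-1}.$$
Then $1\le\alpha\le\delta_j$. We claim that (3) fails for this pair $(y,k)$.

If $j=r$, then $y+kd\ge N$. If $j<r$, adding $y$ to $kd$ produces a carry out of digit $j$. The carry stops at digit $j+1$, because $k\delta_{j+1}+1<t_{j+1}$. This inequality follows from $t_{j+1}\ge2$ when $\delta_{j+1}=0$, and from the maximality of $j$ otherwise. Thus
$$g(y+kd)-g(y)-ke=e_{j+1}-t_je_j\ne0,$$
and the claim follows.

Every digit of $y$ is at most the corresponding digit of $d$. If $y\ne d$, then $y<d$ and $g(y)<e$, since all $e_i$ are positive. This contradicts Step 1. So $y=d$, whence $\delta_j=\alpha$ and $t_j=(k+1)\alpha$.

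The failure of (3) for $(d,k)$ is also a failure for $(0,k+1)$. By Step 1, this forces $k+1=m$.

*Step 3.* By Step 2, the set $[0,N)$ is partitioned into **runs**
$$y_0,\ y_0+d,\ \dots,\ y_0+(m-1)d,$$
where the $j$th digit of $y_0$ is less than $\alpha$. Along a run, $g$ increases in steps of $e$. We number the positions in a run $0,\dots,m-1$. There are two cases.

- (Case 1) Suppose $m=v<s$. The element $F(s-1)=(s-1)d$ has position $(s-1)\bmod v$. It is not last in its run, since $v\nmid s$. Hence $sd<N$ and
$$g(sd)=H(s-1)+e=H(s)=g(F(s)).$$
Injectivity gives $F(s)=sd$, contrary to (2).

- (Case 2) Suppose $m=s<v$. Then $g(F(k))=ke$ for $k<v$. We show by induction that $F(k)$ has position $k\bmod s$ for all $k<v$. This holds for $k=0$.

  If $s\nmid k$, then $F(k-1)$ has a successor in its run. The successor has value $ke$ under $g$, so it equals $F(k)$.

  If $s\mid k$, then $F(k-1)$ is last in its run. A predecessor of $F(k)$ would have value $(k-1)e$ and so would equal $F(k-1)$, which is impossible. Hence $F(k)$ is first in its run, and the induction is complete.

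  Since $s\nmid v$, the element $F(v-1)$ is not last in its run, and $F(v)=F(v-1)+d$. Thus $H(v)=ve$, contrary to (2). ∎

**Proposition 3.1.2.** *If $h$ is a layout function, then $f$ and $h$ are linear for a common chain.*

*Proof.* Start with $a=1$. While $a<n$, replace $a$ by $a\gcd(s,v)$, with $s,v$ as in Lemma 3.1.1. The new value is a proper multiple of $a$. It divides $n$ and every breakpoint of $f$ or $h$ greater than $a$. So the hypothesis of the lemma persists, and no breakpoint is skipped. The successive values form a chain containing $\mathrm{Br}(f)\cup\mathrm{Br}(h)$. ∎

## 3.2 Excluding carries

We call $(s-1)d$ the **extent** of the mode $s:d$.

**Proposition 3.2.1.** *Suppose $f$ and $h$ are linear for a common chain, and let $s_i:d_i$ be the modes of $f$ for that chain. For each $b\in\mathrm{Br}(g)$, the modes with $b\nmid d_i$ have total extent less than $b$.*

*Proof.* The hypothesis says that
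$$g\Big(\sum x_id_i\Big)=\sum x_i\,g(d_i)\qquad(0\le x_i<s_i).\tag{4}$$
We may discard zero strides and reorder the modes so that $d_1\le d_2\le\cdots$.

Put $R_i=1+\sum_{l\le i}(s_l-1)d_l$. Density gives $d_{i+1}\le R_i$, since otherwise $R_i$ would be missing from the image. By induction, the first $i$ modes have image $[0,R_i)$.

We argue by induction on $r$. If $r\le1$, there are no breakpoints. Otherwise put $u=b_1$. The total extent is $M-1$, so we may assume $M>u$.

Let $i$ be the number of strides less than $u$. By (4), $g(y)=e_1y$ on $[0,R_i)$. Since $g(u)\ne e_1u$, we have $R_i\le u<M$. So mode $i+1$ exists and $u\le d_{i+1}\le R_i$. Hence $R_i=u$.

We claim that $u\mid d_l$ for all $l>i$. Suppose $l$ is the first exception. Then $R_{l-1}$ is a multiple of $u$, and $u<d_l\le R_{l-1}$, so $R_{l-1}\ge2u$. By (4),
$$g(d_l+y)=g(d_l)+g(y)\qquad(0\le y<2u).$$
Choose $0<y<u$ with $u\mid d_l+y$. By (1), the increment $g(z)-g(z-1)$ equals $e_1$ at $z=y$ and at $z=y+u$. It therefore equals $e_1$ at $d_l+y$ and at $d_l+y+u$.

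These are consecutive multiples of $u$, so one of them is not divisible by $b_2$. At that point, (1) gives the increment $e_1+(e_2-t_1e_1)\ne e_1$. This contradiction proves the claim, and with it the proposition for $b=u$.

The modes $s_l:d_l/u$ for $l>i$ form a dense layout. They satisfy (4) for the injective layout function $y\mapsto g(uy)$, which has $r-1$ coalesced modes. For a breakpoint $b=ub'$ with $b'>1$, induction bounds the total extent in question by $(u-1)+u(b'-1)<b$. ∎

## 3.3 The rigidity theorem

In [1], the composite $B\circ\mathrm{coal}(A)$ exists exactly when $h$ is the layout function of a layout whose shape refines that of $\mathrm{coal}(A)$. This is condition 2 below.

**Theorem 3.3.1.** *For dense $f$ and injective $g$ as above, the following are equivalent.*

1. *$h=g\circ f$ is a layout function.*
2. *$f$ and $h$ are linear for a common chain.*
3. *For each $b\in\mathrm{Br}(g)$, we have $\sum\lambda_b(s:d)<b$, where the sum is over the modes of $\mathrm{coal}(f)$.*

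*Proof.* (1 ⇒ 2) This is Proposition 3.1.2.

(2 ⇒ 3) Fix $b$, and let $s:d$ be a mode of $\mathrm{coal}(f)$ with $b\nmid d$. The common chain subdivides this mode. The pieces whose strides are not divisible by $b$ come first. Let $\sigma\ge2$ be the product of their sizes. Their total extent is $(\sigma-1)d$, which is less than $b$ by Proposition 3.2.1.

If $\sigma<s$, then $b\mid\sigma d$ and $\sigma d\le2(\sigma-1)d<2b$. So $\sigma d=b$, and $\lambda_b(s:d)=(\sigma-1)d$. If $\sigma=s$, then $\lambda_b(s:d)\le(s-1)d=(\sigma-1)d$. Summing over the modes and applying Proposition 3.2.1 gives condition 3.

(3 ⇒ 1) Subdivide each mode $s:d$ of $\mathrm{coal}(f)$ at $b/d$, for every $b\in\mathrm{Br}(g)$ with $d\mid b\mid sd$. These cuts are compatible, since the breakpoints are pairwise comparable.

For each $b$, the resulting modes whose strides are not divisible by $b$ have total extent at most $\sum\lambda_b<b$. They contribute nothing to $\lfloor f(x)/b\rfloor$, so this function is linear in the new digits. By Lemma 2.1.2, $h$ is a linear combination of $f$ and these functions. ∎

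**Corollary 3.3.2.** *Suppose $f$ is tractable and onto $[0,N)$, and $g$ is an injective layout function on $[0,N)$. Then $g\circ f$ is a layout function if and only if $\mathrm{Cod}(f)\cup\mathrm{Br}(g)$ is a chain. Equivalently, the two shapes have a mutual refinement.*

*Proof.* If the union is a chain, then pulling back makes $f$ a tuple morphism into it, so $g\circ f$ is a layout function.

Conversely, assume condition 3. Write $\mathrm{Cod}(f)=\{d_1<\dots<d_{k+1}=N\}$. Let $b\in\mathrm{Br}(g)$, and choose $l$ with $d_l\le b<d_{l+1}$.

We have $b\mid d_{l+1}$. This is clear if $l=k$. If $l<k$ and $b\nmid d_{l+1}$, the mode of stride $d_{l+1}$ would have $\lambda_b>b$.

If $d_l\nmid b$, each mode of stride $d_1,\dots,d_l$ contributes its full extent to $\sum\lambda_b$. These extents sum to $d_{l+1}-1\ge b$, a contradiction. Hence $d_l\mid b\mid d_{l+1}$. ∎

**Corollary 3.3.3.** *Let $\iota$ and $g$ be injective layout functions on $[0,M)$, with $\iota$ $N$-complementable. If $g\circ\iota^\dagger$ is a layout function, then every breakpoint of $\iota$ is comparable with every breakpoint of $g$.*

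*Proof.* Apply Corollary 3.3.2 to $f=\iota^\dagger$, and use Lemma 2.2.2. ∎

# 4 Categories of layouts

In this chapter we pass from a single composite to a whole category.

## 4.1 Basic definitions

**Definition 4.1.1.** A **category of layout functions** is a category in which each object $X$ has a size $N_X\ge1$, and the morphisms $X\to Y$ are certain layout functions $[0,N_X)\to[0,N_Y)$. Identities and composition are those of functions. Different objects may have the same size.

Such a category is a **layout algebra** if every morphism $f:X\to Y$ satisfies the following.

- **(I) Inverse.** There is a morphism $f':Y\to X$ with $ff'f=f$.
- **(C) Complement.** The function $f$ is $N_Y$-complementable, and $f^c$ is a morphism from some object to $Y$.
- **(D) Division.** If $f$ is injective, then $\theta_f$ is a morphism from some object to $Y$.

Axiom (I) gives injections a left inverse and surjections a right inverse, without prescribing which one. Axiom (C) already makes each morphism tractable. The content of Theorem 2 is that one shape for each object serves all morphisms at once.

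**Example 4.1.2.** Tuples with no entry 1, together with their tuple morphisms, form a layout algebra. For (I), reverse the arrows.

**Example 4.1.3.** Take objects $X,Y,Y'$ of size 6, with the two different transpositions as morphisms $X\to Y$ and $X\to Y'$. Add an initial object of size 1. This category satisfies (C) and (D). No shape serves for $X$, since its chain would contain both 2 and 3. So (I) cannot be omitted.

## 4.2 Isomorphisms and retractions

**Lemma 4.2.1.** *In a category of layout functions, let $\mathcal K$ be either the class of injective morphisms or the class of all morphisms. Let $K_X$ consist of $1$, $N_X$ and the breakpoints of all morphisms in $\mathcal K$ with domain $X$. If every $K_X$ is a chain, then every isomorphism $\varphi:X\to Y$ is a tuple isomorphism $K_X\to K_Y$.*

*Proof.* The bijection $\varphi$ is $K_X$-linear, so it is a tuple isomorphism from $K_X$ to some chain $T$. If $g\in\mathcal K$ has domain $Y$, then $g\varphi$ is $K_X$-linear. Hence $g=(g\varphi)\varphi^{-1}$ is $T$-linear.

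Thus $K_Y\subseteq T$, and $|K_Y|\le|T|=|K_X|$. The same argument for $\varphi^{-1}$ gives the reverse inequality, so $K_Y=T$. ∎

**Lemma 4.2.2.** *In a layout algebra, every morphism is a surjective morphism followed by an injective one.*

*Suppose $\iota:W\to X$ and $r:X\to W$ satisfy $r\iota=\mathrm{id}$, and put $M=N_W$. Then $\theta=\theta_\iota:Z\to X$ is an isomorphism, the morphism $j=\theta^{-1}\iota$ is the inclusion of $[0,M)$, and the morphism $\rho=r\theta$ is reduction modulo $M$.*

*Proof.* Given $f$, let $r$ be a left inverse of the morphism $f^{cc}$. Since $f$ and $f^{cc}$ have the same image, $f=f^{cc}\circ(rf)$ and $rf$ is surjective.

For the second assertion, $\theta$ is a morphism by (D). It is bijective, so it is invertible by (I). The description of $j$ follows from the definition of $\theta$.

The layout function $\rho$ takes values in $[0,M)$ and is the identity there. The claim is clear if $M=1$ or $M=N_X$. Otherwise, (1) shows that $M$ is the least breakpoint of $\rho$. So the first coalesced mode of $\rho$ is $M:1$. This mode already attains the value $M-1$, so all other strides vanish. ∎

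## 4.3 Recovering the shapes

**Theorem 4.3.1.** *Let $\mathbf C$ be a category of layout functions that is a groupoid or a layout algebra. Let $E_X$ consist of $1$, $N_X$ and the breakpoints of all morphisms with domain $X$. Then $E_X$ is a chain, and every morphism $X\to Y$ is a tuple morphism $E_X\to E_Y$.*

A tuple morphism between chains is determined by its realization, and realization preserves composition. So this theorem gives the faithful functor of Theorem 2.

*Proof.* Suppose $\mathbf C$ is a groupoid. For morphisms $\varphi,\psi$ with domain $X$, the composite $\psi\varphi^{-1}=\psi\varphi^\dagger$ is a layout function. Corollary 3.3.3 shows that $E_X$ is a chain, and Lemma 4.2.1 finishes this case.

Now suppose $\mathbf C$ is a layout algebra. Define $D_X\subseteq E_X$ in the same way as $E_X$, using only injective morphisms.

*Step 1. Each $D_W$ is a chain.*

Let $\iota$ and $g$ be injective morphisms with domain $W$. By (I), $\iota$ has a left inverse, and by Lemma 4.2.2 this inverse is $\iota^\dagger$. So $g\iota^\dagger$ is a morphism, and Corollary 3.3.3 applies.

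By Lemma 4.2.1, all isomorphisms are therefore tuple isomorphisms between the chains $D_X$.

*Step 2. In the setting of Lemma 4.2.2, $M\in D_Z$, and $D'=D_Z\cap[1,M]$ is contained in $D_W$.*

For the first claim, we may assume $1<M<N_X$. Put $K=N_X/M$. Write $\iota=\iota^{cc}\kappa$, where $\kappa$ is the composite of $\iota$ with a left inverse of $\iota^{cc}$. The isomorphism $\theta_{\iota^c}^{-1}\theta_\iota$ has domain $Z$ and is given by
$$x+My\longmapsto K\kappa(x)+y\qquad(x<M,\ y<K).$$
Its modes are those of $K\kappa$, followed by $K:1$. No mode $s:d$ with $s\ge2$ has $sd=1$, so $M$ is a breakpoint.

Next, an injective morphism $g$ with domain $Z$ is $D_Z$-linear. Its restriction $gj$ is injective and has the same breakpoints below $M$. This proves the second claim.

It follows that $\iota=\theta j$ is a tuple morphism $D'\to D_X$. Likewise, $r=\rho\theta^{-1}$ is the tuple morphism $D_X\to D'$ with the arrows reversed.

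*Step 3. Every element of $E_X$ is comparable with every element of $D_X$.*

Let $f$ have domain $X$. Write $f=gr$, where $r:X\to W$ is surjective and $g$ is injective. Choose a right inverse $\iota$ of $r$, and apply Step 2.

Pulling $D_W\supseteq D'$ back along $r$ gives a chain $D^f\supseteq D_X$ for which $r$ is a tuple morphism $D^f\to D_W$. Since $g$ is $D_W$-linear, $f$ is $D^f$-linear. Thus $\mathrm{Br}(f)\subseteq D^f$, which proves the claim.

*Step 4. Each $E_X$ is a chain.*

Keep the notation of Step 3, and let $f_1$ be another morphism with domain $X$. Take $w\in\mathrm{Br}(f)$ and $w_1\in\mathrm{Br}(f_1)$. By Step 3, they are comparable unless both lie strictly inside the same cell $(a,a')$ of $D_X$.

In that case $D^f$ subdivides this cell. So $r$ sends it to a cell $(c,c')$ of $D'$, and $cw/a\in D_W$.

The morphism $\iota$ sends $(c,c')$ back to $(a,a')$. Pull back the chain $D_X\cup\mathrm{Br}(f_1)$ along $\iota$. The modes of $f_1\iota$ inside $(c,c')$ are then the modes of $f_1$ inside $(a,a')$. By Lemma 2.1.2, $cw_1/a$ is a breakpoint of $f_1\iota$.

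Step 3, applied to $W$, shows that $cw_1/a$ and $cw/a$ are comparable. Hence so are $w_1$ and $w$.

*Step 5.* By Lemma 4.2.1, isomorphisms are tuple isomorphisms between the chains $E_X$.

In the setting of Lemma 4.2.2, we have $M\in E_Z$. The operations $g\mapsto gj$ and $g\mapsto g\rho$ preserve the breakpoints below $M$, so $E_W=E_Z\cap[1,M]$. Thus $j$ and $\rho$ are tuple morphisms for these chains.

Every injective morphism has the form $\theta j$, and every surjective morphism has the form $\rho\theta^{-1}$. The factorization in Lemma 4.2.2 completes the proof. ∎

**Corollary 4.3.2.** *A group of permutations of $[0,N)$ consisting of layout functions acts by permuting equal entries of a single shape. If $N=\prod p^{k_p}$, the largest possible order of such a group is $\prod k_p!$.*

*Proof.* Apply the theorem to a groupoid with one object. Then split every entry into primes, in increasing order. The bound is attained by permuting the equal entries of any shape made of primes. ∎

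# 5 Computations

## 5.1 The composition algorithm

The proof of Theorem 3.3.1 gives the following procedure. Its test takes $O(mr)$ arithmetic operations on coalesced layouts with $m$ and $r$ modes.

**Algorithm 5.1.1.**

*Input:* A dense layout $A$ and an injective layout $B$ with $\mathrm{cosize}(A)\le\mathrm{size}(B)$.

*Output:* A layout with function $\Phi_B\circ\Phi_A$, or **None** if no layout has this function.

1. Coalesce $A$ and $B$.
2. If $\sum\lambda_b\ge b$ for some breakpoint $b$ of $B$, return **None**.
3. Subdivide each mode $s:d$ of $A$ at $b/d$, for every breakpoint $b$ with $d\mid b\mid sd$.
4. Replace each resulting stride $d'$ by $\Phi_B(d')$.

**Example 5.1.2.** Let $A=(6,6):(6,1)$ and $B=(12,3):(3,1)$. The test at $b=12$ reads $6+5<12$, and the output is $((2,3),6):((18,1),3)$. For $B=(4,9):(9,1)$, the test fails, so no layout of any shape represents the composite.

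**Example 5.1.3.** The sliding window $A=(3,2,5):(1,1,4)$ is dense but not tractable. For $B=(4,5):(5,1)$, the test reads $2+1+0<4$, and the output is $(3,2,5):(5,5,1)$.

**Example 5.1.4.** Neither hypothesis can be dropped. The parity example of Chapter 1 has compact $A$ and non-injective $B$. The pair $A=2:3$, $B=(2,3):(3,1)$ has non-dense $A$ and compact $B$. In both cases the test fails, although the composite is a layout function. We do not classify such pairs.

**Example 5.1.5.** For composites of three layouts, coincidences occur at arbitrarily large sizes. Let $P=F_{2k}$ and $Q=F_{2k-1}$ be Fibonacci numbers with $k\ge2$, so that $P^2-Q^2=PQ-1$.

The transposition $A=(Q,P):(P,1)$ fixes $PQ-1$ and multiplies the other indices by $P$ modulo $PQ-1$. Since $P^4\equiv P^2Q^2\equiv1$, the function $\Phi_A^3=\Phi_A^{-1}$ is a layout function. But $P$ and $Q$ are incomparable, so $\Phi_A^2$ is not.

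## 5.2 An identity that holds at every size

Example 5.1.5 depends on an equation between the sizes. We now construct an identity that needs no such equation.

**Definition 5.2.1.** A **program** is a finite sequence of compact layout functions of the same size. A **fusion** replaces two adjacent terms by their composite, provided it is a layout function, or deletes an identity term. A program is **derivable** if fusions and their reverses transform it into the empty program.

These moves include composition through mutual refinements. Refining or coalescing a term does not change the program, since the terms are functions.

Write an index of size $p^8q^8$ using eight digits $x_1,\dots,x_8$ of size $p$, followed by eight digits $y_1,\dots,y_8$ of size $q$. Let $\gamma_{ij}$ replace $(x_i,y_j)$ by the digits $(x_i',y_j')$ satisfying
$$x_i+py_j=y_j'+qx_i'.$$
We represent $\gamma_{ij}$ by the program $\alpha_{ij}T\alpha_{ij}$. Here $\alpha_{ij}$ exchanges $x_i$ with $x_8$ and $y_j$ with $y_1$, and
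$$T=(p^7,q,p,q^7):(1,p^8,p^7,p^8q).$$
For $\gamma_{ij}^{-1}$, we use $T^{-1}$ in place of $T$. Any word in the $\gamma_{ij}^{\pm1}$ thus defines a program.

Put $\gamma_i=\gamma_{i1}$, and define
$$a=\gamma_2\gamma_3\gamma_4,\qquad b=\gamma_2\gamma_4\gamma_3,\qquad u=(a^{-1}\gamma_1^{-1}a)(b^{-1}\gamma_1b).$$
Obtain $u'$ from $u$ by replacing each $\gamma_i$ with $\gamma_{i+4}$, and put $K=[u,u']$. Obtain $\bar K$ from $K$ by replacing each $\gamma_i$ with $\gamma_{1i}^{-1}$.

**Theorem 5.2.2.** *The program $[K,\bar K]$ composes to the identity for all integers $p,q\ge2$. If $p,q$ are distinct primes, it is not derivable.*

We prove the two assertions separately.

**Lemma 5.2.3.** *If $p\ge q$, then $K$ acts as the identity. If $q\ge p$, then $\bar K$ does.*

*Proof.* Suppose $p\ge q$, and put $n=x_2+px_3+p^2x_4+p^3y_1$. The map $a$ places $n\bmod q$ in $y_1$, and the digits of $\lfloor n/q\rfloor$ in $x_2,x_3,x_4$. So $\sigma=a^{-1}\gamma_1a$ preserves $\lfloor n/q\rfloor$. If $\tau$ exchanges $x_3$ and $x_4$, then $u$ acts as $\sigma^{-1}\tau\sigma\tau$.

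Let $\Omega$ be the set of indices for which the block $q\lfloor n/q\rfloor+[0,q)$ contains two integers with different quotients by $p^3$. Then $\sigma$ preserves $\Omega$. Outside $\Omega$, both $\sigma$ and $\sigma^{-1}$ preserve $y_1=\lfloor n/p^3\rfloor$.

On $\Omega$, the residue $n\bmod p^3$ is less than $q$ or at least $p^3-q$. Since $q\le p$, this forces $x_3=x_4\in\{0,p-1\}$. So $\tau$ fixes $\Omega$ pointwise.

It follows that $u$ is the identity on $\Omega$ and preserves $y_1$ outside $\Omega$. Thus $u$ changes only $x_1,\dots,x_4$, by a permutation depending only on $y_1$. Likewise, $u'$ changes only $x_5,\dots,x_8$, by a permutation depending only on $y_1$. These maps commute.

Exchanging the roles of $p$ and $q$ turns $\gamma_{i1}$ into $\gamma_{1i}^{-1}$, which gives the second assertion. ∎

Now let $p,q$ be distinct primes. Let $G$ be the group with generators $g_{ij}$ for $1\le i,j\le8$, subject only to
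$$[g_{ij},g_{kl}]=1\qquad\text{when } i\ne k\text{ and } j\ne l.$$
The group $\Sigma_8\times\Sigma_8$ acts on $G$ by permuting the two subscripts.

**Lemma 5.2.4.** *There is a map $\Lambda$ from programs to $G\rtimes(\Sigma_8\times\Sigma_8)$ that respects concatenation, is unchanged by fusions, and sends $\gamma_{ij}^{\pm1}$ to $g_{ij}^{\pm1}$.*

*Proof.* A maximal chain for $p^8q^8$ corresponds to a word $w$ with eight letters $p$ and eight letters $q$. Number the letters of each kind in order.

Let $\omega(w)$ be the product of the $g_{ij}$ for which the $j$th $q$ precedes the $i$th $p$. Order the factors from left to right by decreasing $j$, and then by increasing $i$.

Suppose the $i$th $p$ immediately precedes the $j$th $q$, and we exchange them. This inserts $g_{ij}$ into the product. Every factor $g_{kl}$ to its left has $l>j$ and $k>i$, and so commutes with it. Hence
$$\omega(w)\ \text{ becomes }\ g_{ij}\,\omega(w).\tag{5}$$

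Given a compact layout function $\varphi$, choose a maximal chain $w$ containing $\mathrm{Br}(\varphi)$. Then $\varphi$ is a tuple isomorphism $w\to w'$. It permutes the numbered letters by some $\pi=(\pi_1,\pi_2)$. Put
$$\Lambda(\varphi)=\omega(w')^{-1}\,\pi\,\omega(w).$$

Any two choices of $w$ are connected by exchanges of adjacent unequal letters within a coalesced mode. Such an exchange also exchanges the corresponding adjacent letters of $w'$, and leaves $\pi$ unchanged. By (5) and the relation $\pi g_{ij}=g_{\pi_1(i)\pi_2(j)}\pi$, the value $\Lambda(\varphi)$ is independent of $w$. Clearly $\Lambda(\mathrm{id})=1$.

Suppose $\psi\varphi$ is a layout function. By Corollary 3.3.3, some maximal chain $w'$ contains $\mathrm{Br}(\varphi^{-1})\cup\mathrm{Br}(\psi)$. Then $\varphi$ and $\psi$ are composable tuple isomorphisms $w\to w'\to w''$, and so $\Lambda(\psi\varphi)=\Lambda(\psi)\Lambda(\varphi)$. The multiplicative extension of $\Lambda$ to programs is therefore unchanged by fusions.

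Finally, $\Lambda(T)=g_{81}$, and $\Lambda(\alpha_{ij})$ is the corresponding permutation of letters. This gives $\Lambda(\gamma_{ij}^{\pm1})=g_{ij}^{\pm1}$. ∎

*Proof of Theorem 5.2.2.* By Lemma 5.2.3, one of $K$ and $\bar K$ acts as the identity, and so does their commutator.

For the second assertion, it suffices to show that $\Lambda([K,\bar K])\ne1$. Set $g_{ij}=1$ whenever $i,j\ge2$. The resulting quotient of $G$ is the free product
$$\langle g_{11}\rangle*(F\times\bar F),$$
where $F$ is free on $g_{21},\dots,g_{81}$ and $\bar F$ is free on $g_{12},\dots,g_{18}$. By the normal form for free products, the conjugates $z_c=c^{-1}g_{11}c$, for $c\in F\times\bar F$, freely generate a subgroup.

We use the same letters for words and their images in this quotient. The elements $a,b$ are distinct and nontrivial in $\langle g_{21},g_{31},g_{41}\rangle$. The element $u'$ is nontrivial in $\langle g_{51},\dots,g_{81}\rangle$, since it is the quotient of two distinct reduced words. We have $u=z_a^{-1}z_b$, and hence
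$$K=z_a^{-1}\,z_b\,z_{bu'^{-1}}^{-1}\,z_{au'^{-1}}.$$
The four subscripts are distinct elements of $F\setminus\{1\}$.

Similarly, $\bar K$ is a nontrivial word in generators $z_c$ with $c\in\bar F\setminus\{1\}$. Nontrivial words in disjoint sets of free generators do not commute. So $\Lambda([K,\bar K])\ne1$, and the program is not derivable. ∎

# Bibliography

[1] J. Carlisle, J. Shah, R. Stern, P. VanKoughnett. *Categorical Foundations for CuTe Layouts.* arXiv:2601.05972, 2026.

[2] C. Cecka. *CuTe Layout Representation and Algebra.* arXiv:2603.02298, 2026.

[3] N. An, X. Zhou. *A Simplified Layout Algebra for GPU Kernels.* arXiv:2610.13679, 2026.

[4] J. Shah. *A Note on the Algebra of CuTe Layouts.* Colfax Research, 2024.

[5] S. G. Bhaskaracharya, A. Acharya, B. Hagedorn, V. Grover. *Modeling Layout Abstractions Using Integer Set Relations.* arXiv:2511.10374, 2025.

[6] N. G. de Bruijn. *On number systems.* Nieuw Arch. Wisk. (3) 4 (1956), 15–17.

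[7] M. Davio. *Kronecker products and shuffle algebra.* IEEE Trans. Comput. C-30 (1981), 116–125.

[8] C. Ronse. *A generalization of the perfect shuffle.* Discrete Math. 47 (1983), 293–306.

[9] D. D'Angeli, A. Donno. *Shuffling matrices, Kronecker product and Discrete Fourier Transform.* arXiv:1605.09635, 2016.

[10] V. Wang-Maścianica, N. Khatri. *Graphical einops: bridging tensor networks and computation graphs.* arXiv:2605.31485, 2026.

[11] A. Kumjian, D. Pask. *Higher rank graph C\*-algebras.* New York J. Math. 6 (2000), 1–20.
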